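# No regret with polylogarithmically many service outages from one number per slot, under Slater's condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online resource reservation when an oblivious adversary chooses bounded convex costs and constraints in dimension $d$. The operator observes one number per slot: the cost if the service was delivered, and the size of the overload if there was an outage. We assume that an unknown ball of known radius $\gamma$ satisfies all constraints with margin $\gamma$. We give an efficient algorithm with expected static regret $\sqrt T\,\mathrm{poly}(d,\log(T/\gamma))$ over $T$ slots which, with high probability, suffers only $\mathrm{poly}(d,\log(T/\gamma))$ outages. Two bits of feedback per slot, one of them a randomized mark, give the same guarantee. Against benchmarks of path length at most a known $V$, the algorithm attains any expected regret $R\ge\sqrt T+V^{1/3}T^{2/3}$ with $1+VT/R$ outages, up to factors polynomial in $d$, $\log T$ and $1/\gamma$. This trade-off is optimal up to such factors.**

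***Index Terms*—Bandit convex optimization, service outages, edge computing, resource allocation.**

## I. Introduction

An edge computing operator reserves processing, routing and transmission resources before it knows the demands and the channels. An insufficient reservation interrupts the service, however small the shortfall. The operator therefore wants a low cost and very few interruptions, without relying on a traffic model.

Online Convex Optimization (OCO) [2] is the usual framework for this task. Violations are usually measured by their total size, called the clipped fit [3]. For adversarial constraints and full information, Sinha and Vaze obtain regret $O(\sqrt T)$ with fit $\tilde O(\sqrt T)$ [4], and regret $\tilde O(\sqrt{dT}+T^{c})$ with fit $\tilde O(dT^{1-c})$ [5]. Balasundaram et al. [6] bring the fit below $\sqrt T$ at regret $O(\sqrt T)$ in the plane.

Chouayakh and Destounis [1] pointed out that a small fit is compatible with an outage in every slot, and proposed to count the violations instead. Under a Slater condition and with full information, they state a static regret of $O(T^{3/4})$ with $O(T^{7/8})$ outages. Their method tightens the constraints by $\epsilon$ and divides the resulting fit by $\epsilon$. Since tightening costs order $\epsilon T$ in regret, even a bounded fit would certify only order $T/R$ outages at regret $R$ by this route. They leave bandit feedback, where only the values at the chosen reservation are seen, as future work.

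With one-point bandit feedback, Chen and Giannakis [7] control the signed fit, and Garber and Kretzu [8] obtain regret $\tilde O(T^{3/4})$ with clipped fit $\tilde O(T^{7/8})$. Without time-varying constraints, regret $\tilde O(\mathrm{poly}(d)\sqrt T)$ is attainable efficiently [9], [11], and the best bound is $\tilde O(d^{3/2}\sqrt T)$ [12]. In that setting Liu et al. [13] obtain the rate $V^{1/3}T^{2/3}$ against moving benchmarks, with an algorithm that does not run in polynomial time. None of these works counts outages.

Counting outages under one-point feedback has a specific difficulty. An outage reveals no direction in which to move, and the violated constraint cannot be probed afterwards because it may be absent from the next slot. The operator must also keep exploring in order to learn the costs. Our contributions are as follows.

1) Under a Slater condition and against an oblivious adversary, one number per slot suffices for expected static regret $\tilde O(d^{7/2}\sqrt T+d^{13})$ with $\tilde O(d^7)$ outages. The horizon and the Slater margin enter the outage bound only through logarithms. No safe reservation has to be known, and the cost is not observed during an outage.
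2) For a constant Slater margin and a known bound on the benchmark's path length, we determine the trade-off between dynamic regret and outages up to factors polynomial in $d$ and $\log T$.
3) Both guarantees come from one Newton-type algorithm, which needs only two bits of feedback per slot.

Several ingredients are borrowed. Contracting a sample toward the benchmark is the kernel idea of Bubeck, Lee and Eldan [9]. Gaussian exploration with Newton updates comes from [10]–[12], and restarting at no cost when the regret is negative comes from [15], [9]. Lee and Valiant [14] used the Gaussian blur of a logarithm for offline and stochastic star-convex optimization. Our step-size halving is related to the exponential penalty weights of [4], [5]. What we add is a potential function under which every outage yields a fixed expected progress, whatever its size and wherever the benchmark lies, while the same update also controls the regret.

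## II. System model and Problem Formulation

### A. Model components

In each slot $t=1,\dots,T$, with $T\ge2$, the operator chooses a reservation $x^t$ in a known compact convex set $\Omega\subset\mathbb R^d$. We scale $\Omega$ to lie in the Euclidean unit ball. In the network of [1], $x^t$ lists the flows and transmission powers, and $\Omega$ encodes capacities and flow conservation. The adversary is oblivious, meaning that it fixes all the functions below in advance.

### B. Constraints and cost function

Slot $t$ has $M$ convex constraints $g_i^t:\Omega\to(-\infty,1]$. Let $g^t=\max_i g_i^t$ and
$$\mathcal K^t=\{x\in\Omega:g^t(x)\le0\},\qquad \mathcal C^t=\{x\in\Omega:g^t(x)<0\}.$$
As in [1], the slot is an *outage* if $g^t(x^t)\ge0$.

The cost $f^t:\mathcal K^t\to[0,1]$ is convex. It need not be Lipschitz, and it need not be defined for an overloaded system. We charge the operator $\ell^t(x^t)$, where $\ell^t=f^t$ on $\mathcal C^t$ and $\ell^t=1$ on the rest of $\mathbb R^d$. Our upper bounds therefore also apply to convex costs defined on all of $\Omega$ with values in $[0,1]$.

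### C. Feedback

After each slot the operator learns whether there was an outage. It also observes the overload $g^t(x^t)$ if there was one, and the cost $f^t(x^t)$ otherwise. It observes nothing else.

We write $B(y,r)$ for a closed Euclidean ball and $\|x\|_P^2=x^\top Px$.

## III. Design Objectives

- **Regret:** A *benchmark* is a sequence $x_*^t\in\mathcal K^t$, and its path length is $\sum_{t\ge2}\|x_*^t-x_*^{t-1}\|$. We define
$$\mathrm{Reg}^T_V=\mathbb E\sum_{t=1}^T\ell^t(x^t)-\inf\sum_{t=1}^Tf^t(x_*^t),$$
with the infimum over benchmarks of path length at most $V$. The case $V=0$ is the static regret. If the per-slot minimizers have path length at most $V$, this is the dynamic regret.

- **Outages:** We let $N^T=\#\{t:g^t(x^t)\ge0\}$. The outage fit of [1] counts the violated pairs $(t,i)$. Both it and the clipped fit are at most $MN^T$.

## IV. Online Algorithm

We first replace the outage indicator by a logarithmic score. Fix $r\in(0,1]$, and call $y$ *safe in slot $t$* if $B(y,r)\subseteq\Omega$ and $g^t(y)\le-r$. Define
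$$h^t(x)=\begin{cases}0,&x\in\mathcal C^t,\\ 1+\log(1+g^t(x)/r),&x\in\Omega\setminus\mathcal C^t,\\ 2+\log(1+1/r)+\log(1+\mathrm{dist}(x,\Omega)/r),&x\notin\Omega.\end{cases}$$
The score is not convex. However, it decreases at least at unit rate when an outage point moves toward a safe point.

**Lemma 1.** *If $y$ is safe in slot $t$, then for all $x\in\mathbb R^d$ and $\tau\in[0,1)$,*
$$h^t((1-\tau)x+\tau y)\le h^t(x)-\tau\,\mathbf 1\{x\notin\mathcal C^t\}.$$

*Proof.* Let $x'=(1-\tau)x+\tau y$. By convexity, $x'$ falls in the same case of the definition as $x$, or in an earlier case. If it falls in an earlier case, the score drops by at least 1. If both points lie in $\mathcal C^t$, there is nothing to prove.

If both lie in $\Omega\setminus\mathcal C^t$, then $g^t(x')+r\le(1-\tau)(g^t(x)+r)$.

If both lie outside $\Omega$, let $\bar x$ be the point of $\Omega$ nearest to $x$. The set $\Omega$ contains $B((1-\tau)\bar x+\tau y,\tau r)$, so $\mathrm{dist}(x',\Omega)+r\le(1-\tau)(\mathrm{dist}(x,\Omega)+r)$.

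In these last two cases we conclude with $\log(1-\tau)\le-\tau$. □

We use the following Slater condition.

**Assumption 1.** *For a known $\gamma\in(0,1]$ there is a ball $B(x_0,\gamma)\subseteq\Omega$ on which $g^t\le-\gamma$ for all $t$. Its center $x_0$ is unknown.*

For Lipschitz constraints and a set $\Omega$ with nonempty interior, this follows from the Slater condition of [1], with a proportional margin.

The algorithm takes a path-length budget $V\in[0,T]$ and an accuracy $\epsilon\in[1/T,1]$. For a sufficiently large absolute constant $C_0$, set
$$L=C_0\log\frac{2dT}{\gamma},\quad r=\frac{\epsilon\gamma}2,\quad \iota=\frac1{dL^2},\quad\beta=\frac1{dL^4},\quad\rho=\frac{dL}{\beta^3},\quad\kappa=\frac1{\rho dL^4},$$
$$\Gamma=\frac{8d\rho}{r},\quad Q=\frac{2dL}\beta+2\Gamma V,\quad K=\Big\lceil\frac{6Q}\kappa\Big\rceil,\quad\eta_0=\min\Big\{\frac{\kappa^2}d,\sqrt{\frac{\kappa Q}T}\Big\}.$$
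The state consists of an anchor point $a$, a sum $G$ of gradient estimates and a precision matrix $P$.

---

**Algorithm 1** Reservation from one number per slot

1. Set $(a,G,P)=(0,0,I)$ and $\eta=\eta_0$. Start phase 0.
2. **For** $t=1,\dots,T$, perform lines 3–8.
3. Draw $z\sim\mathcal N(0,I)$ and let $\tilde x^t=a-2\rho P^{-1}G+P^{-1/2}z$. Reserve $x^t=\tilde x^t$ if $\tilde x^t\in\Omega$, and any point of $\Omega$ otherwise.
4. Let $o^t=\mathbf 1\{\tilde x^t\notin\mathcal C^t\}$, and call $o^t=1$ an *alarm*. Set $s=\kappa h^t(\tilde x^t)$ on an alarm and $s=\eta f^t(\tilde x^t)$ otherwise. If $\|z\|^2>dL$, set $s=0$ instead.
5. Set $G\leftarrow G+sP^{1/2}z$, and then $P\leftarrow P+\beta sP^{1/2}\big(zz^\top-(1+\iota o^t)I\big)P^{1/2}$.
6. If $\|G\|_{P^{-1}}>\beta^2$, replace $a$ by the $\|\cdot\|_P$-projection of $a-\rho P^{-1}G$ onto the unit ball, and set $G\leftarrow0$ and $P\leftarrow(1-8\beta^2)P$.
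7. Set $P\leftarrow P+I/T$. If $\operatorname{tr}P>\Gamma^2$, reset $(a,G,P)$ to $(0,0,I)$.
8. If the phase has had $K$ alarms, reset $(a,G,P)$, halve $\eta$ and start the next phase.

---

When $\tilde x^t\notin\Omega$, line 4 needs no feedback. Each slot uses a constant number of $d\times d$ matrix operations, one distance to $\Omega$ and at most one projection onto a ball.

Line 6 moves the anchor only halfway to the mean of the Gaussian. This releases enough potential to pay for widening the Gaussian, which lets the algorithm reach a distant benchmark. Line 8 reflects the fact that many alarms can occur only when the algorithm is ahead of the benchmark. That lead pays for the next, more cautious, phase.

**Theorem 1.** *In the model of Section II and under Assumption 1, Algorithm 1 satisfies*
$$\mathrm{Reg}_V^T\le\epsilon T+\sqrt{KT}+d^6L^{17}K,\qquad\text{where}\quad K=O\Big(d^7L^{22}+d^{10}L^{30}\frac V{\epsilon\gamma}\Big).$$
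*Moreover $\mathbb EN^T\le K\log_2(4T)$, and for each $\delta\in(0,1)$ we have $N^T\le K\log_2(4T/\delta)$ with probability at least $1-\delta$.*

*The same bounds hold if the feedback is reduced to two bits: the outage indicator, and a freshly drawn mark that equals 1 with probability $h^t(x^t)/L$ in an outage and $f^t(x^t)$ otherwise.*

**Corollary 1.** *Under the same assumptions, the choice $V=0$, $\epsilon=1/T$ gives, up to powers of $\log(2dT/\gamma)$,*
$$\boxed{\mathrm{Reg}_0^T=\tilde O(d^{7/2}\sqrt T+d^{13})}\qquad\boxed{\mathbb EN^T=\tilde O(d^7)}$$
*For $\sqrt T+V^{1/3}T^{2/3}\le R\le T$, the choice $\epsilon=R/T$ gives, up to factors polynomial in $d$, $\log T$ and $1/\gamma$,*
$$\boxed{\mathrm{Reg}_V^T=\tilde O(R)}\qquad\boxed{\mathbb EN^T=\tilde O(1+VT/R)}$$

*Proof.* Substitute in Theorem 1. For the second part, use $1+VT/R\le2R^2/T\le2R$. □

For fixed $d$ and $\gamma$, the static bounds replace the rates $T^{3/4}$ and $T^{7/8}$ of [1] by $\tilde O(\sqrt T)$ and a power of $\log T$, with much less feedback. The price is a polynomial dependence on $d$.

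## V. Performance Analysis

Below, $C$ and the constants in $O(\cdot)$ are absolute and do not depend on $C_0$. A quantity is *moderate* if its absolute value is at most $(2dLT/\gamma)^C$. It is *negligible*, written $\mathrm{negl}$, if its absolute value is at most a moderate quantity times $e^{-L/C}$.

We take $C_0$ large enough that $L$ exceeds every absolute constant needed, the logarithm of each moderate quantity is at most $L/4$, and the final negligible error in Lemma 7 is at most $1/T$. We often use $\beta=\iota/L^2$ and $\rho\beta^4=dL\beta=L^{-3}$.

### A. The potential

Call a state *regular* if
$$\|a\|\le1,\qquad \|G\|_{P^{-1}}\le\beta^2,\qquad P\succeq I/T,\qquad \operatorname{tr}P\le\Gamma^2.$$

**Lemma 2.** *The state is regular at the start of every slot and after line 7. In every slot, $h^t(\tilde x^t)\le L/2+\log(1+\|z\|)$ and $0\le s\le\kappa L$. After line 5, $P\succ0$ and $\|G\|_{P^{-1}}\le2\beta^2$.*

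*Proof.* The initial state is regular. In a regular state, $\|\tilde x^t\|\le1+\sqrt T(2\rho+\|z\|)$. Hence $e^{h^t(\tilde x^t)}/(1+\|z\|)$ is moderate, which gives the bound on $h^t$. In particular $h^t(\tilde x^t)\le L$ when $\|z\|^2\le dL$, so $s\le\kappa L$.

Line 5 replaces $P$ by $P^{1/2}(I+X)P^{1/2}$, where
$$X=\beta s\big(zz^\top-(1+\iota o^t)I\big),\qquad\|X\|\le\beta s\,dL\le s\le\tfrac12.\tag{1}$$
The new value of $\|G\|_{P^{-1}}$ is therefore at most $(1-s)^{-1/2}(\beta^2+s\sqrt{dL})\le2\beta^2$. Lines 6 and 7 then restore the four conditions of regularity. □

For a point $y$, define
$$\Psi_y=\sqrt{\rho^2+\|y-a\|_P^2}-\rho+\langle G,y-a\rangle+\rho\|G\|_{P^{-1}}^2-\frac{1+\iota}\beta\log\det P.$$
Let $\Phi_y$ be the average of $\Psi_{y'}$ over the $2d$ points $y'=y\pm re_i$, where the $e_i$ are the coordinate vectors.

**Lemma 3.** *Let $\|y\|\le1-r$.*

*(a) $\Phi_y\le1$ in the initial state, and $\Phi_y\ge-dL/\beta$ in every regular state.*

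*(b) In a regular state, $\Phi_y$ is $2\Gamma$-Lipschitz in $y$.*

*(c) Line 6 does not increase $\Phi_y$.*

*(d) Line 7 increases $\Phi_y$ by at most $1/T$.*

*Proof.* Let $y'$ be one of the $2d$ points, and put $v=P^{1/2}(y'-a)$ and $b=P^{-1/2}G$.

(a) Initially $\Psi_{y'}\le1/(2\rho)$. In a regular state, the Cauchy–Schwarz inequality gives
$$\sqrt{\rho^2+\|v\|^2}-\|b\|\|v\|\ge\rho\sqrt{1-\|b\|^2}\ge\rho-\rho\|b\|^2.$$
So the terms other than the determinant have a nonnegative sum. Also $\log\det P\le2d\log\Gamma\le dL/2$.

(b) We have $\|P^{1/2}\|\le\Gamma$ and $\|G\|\le\Gamma$.

(c) Suppose the condition in line 6 holds, and put $\sigma=8\beta^2$. By Lemma 2, $\beta^2<\|b\|\le\sigma/4$. Let $w=v/\rho$ and $\chi=\sqrt{1+\|w\|^2}$. We claim that
$$\sqrt{1+(1-\sigma)\|w+b\|^2}\le\chi+\langle b,w\rangle+\tfrac34\|b\|^2.\tag{2}$$
The right side is positive, and its square is at least $\chi^2+2\chi\langle b,w\rangle+\frac32\|b\|^2$. Since $0\le\chi-1\le\|w\|$, the difference of the two squares is at least
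$$\sigma\|w\|^2-2(\|w\|+\sigma)\|b\|\|w\|+\tfrac12\|b\|^2\ \ge\ \tfrac\sigma2(\|w\|-2\|b\|)^2+(\tfrac12-2\sigma)\|b\|^2\ \ge\ 0.$$
This proves (2).

The projection does not increase the $P$-distance to $y'$. By (2), the terms of $\Psi_{y'}$ other than the determinant therefore fall by at least $\rho\beta^4/4=dL\beta/4$. The determinant term rises by at most $(2/\beta)\cdot2d\sigma=32d\beta$, which is smaller.

(d) Adding $I/T$ raises the square root by at most $2/(\rho T)$, and raises no other term. Suppose that afterwards $\sqrt{\operatorname{tr}P}=\lambda\Gamma$ with $\lambda>1$. We have
$$\|y+re_i-a\|_P+\|y-re_i-a\|_P\ge2r\sqrt{P_{ii}},$$
so the average of $\|v\|$ over the $2d$ points is at least $r\lambda\Gamma/d=8\rho\lambda$. Also $\Psi_{y'}\ge\|v\|/2-\rho-(4d/\beta)\log(\lambda\Gamma)$. Hence
$$\Phi_y\ge4\rho\lambda-\rho-(4d/\beta)(\lambda+L/4)\ge1.$$
By (a), the reset does not increase $\Phi_y$. □

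### B. The update in one slot

Fix a slot, its regular starting state and a point $y$ that is safe in this slot. We drop the index $t$, and expectations are over the randomness of the slot. Put
$$v=P^{1/2}(y-a),\qquad b=P^{-1/2}G,\qquad u=v+2\rho b,\qquad W=zz^\top-I,$$
$$\psi=\sqrt{\rho^2+\|v\|^2},\qquad\theta=\beta/\psi,\qquad A=\iota\theta\|v\|^2.$$
We use $z$ as the coordinate of the sample $\tilde x$, and regard $f,h,\ell,\mathcal C$ as objects in this coordinate. The point $y$ then has coordinate $u$. Let $\pi=\mathbb P(z\notin\mathcal C)$ be the alarm probability.

Since $\|v\|\le2\Gamma$, the quantities $\|u\|$, $1/\theta$ and $A$ are moderate. The definitions also give
$$\theta\le\beta/\rho,\qquad\theta\|u\|\le2\beta,\qquad\theta\|u-v\|^2\le4\beta L^{-3}.\tag{3}$$

We now bound the change $\Delta\Psi_y$ caused by line 5, using the matrix $X$ from (1).

- The square root rises by at most $v^\top Xv/(2\psi)$, by concavity.
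- The linear term rises by $s\langle z,v\rangle$.
- The new $\|G\|^2_{P^{-1}}$ equals $(b+sz)^\top(I+X)^{-1}(b+sz)$. Since $(I+X)^{-1}\preceq I-X+2X^2$, it is at most $\|b\|^2+2s\langle z,b\rangle-b^\top Xb+CdLs^2$.
- The log-determinant rises by $\log\det(I+X)\ge\operatorname{tr}X-ds^2$.

Adding these terms and using $\iota(\rho\beta\|b\|^2+2d)\le3L^{-2}$, we obtain
$$\Delta\Psi_y\le s\,k(z)+s\,o\,(3L^{-2}-A/2)+C\rho dL\,s^2,\tag{4}$$
where
$$k(z)=\langle z,u\rangle+\tfrac\theta2v^\top Wv-\rho\beta\,b^\top Wb-(1+\iota)\operatorname{tr}W.$$

Let $\mathcal B=\{\|z\|^2\le dL\}$. Let $\mathcal G$ be the subset of $\mathcal B$ on which $\langle z,e\rangle^2\le L\|e\|^2$ for each $e\in\{u,v,b\}$. Gaussian tail bounds give $\mathbb P(\mathcal G^c)\le Ce^{-L/8}$. By Cauchy–Schwarz, a function bounded by a moderate multiple of $(1+\|z\|)^3$ has a negligible integral over any subset of $\mathcal G^c$.

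Let $D_\tau$ be the density of $(1-\tau)z+\tau u$ relative to the law of $z$, so that
$$\log D_\tau(z)=-d\log(1-\tau)+\frac{\|z\|^2}2-\frac{\|z-\tau u\|^2}{2(1-\tau)^2}.$$
For $0\le\tau\le8\theta$ put $p=\tau\sqrt L\|u\|$ and $q=\tau dL$. Both are $O(1/L)$ by (3). If $z\in\mathcal B$ and $\langle z,u\rangle^2\le L\|u\|^2$, expanding in $\tau$ gives
$$\log D_\tau=\tau\langle z,u\rangle-\tfrac{\tau^2}2\|u\|^2-\tau\operatorname{tr}W+O(pq+q^2).\tag{5}$$
The three main terms have absolute values at most $p$, $p^2$ and $q$. In particular, $D_\tau\ge1/2$ at such points.

The next inequality holds pointwise, so it can be integrated against the nonconvex score.

**Lemma 4.** *On $\mathcal G$ we have $k\le(D_\theta-1)/\theta+A/4+CL^{-2}$.*

*Proof.* Take $\tau=\theta$ in (5) and use $e^x-1=x+x^2/2+O(|x|^3)$ for $|x|\le1$. This gives
$$\frac{D_\theta-1}\theta=\langle z,u\rangle+\frac\theta2u^\top Wu-\operatorname{tr}W+O\Big(\frac{p^3+pq+q^2}\theta\Big).$$
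Use $p\le2\beta\sqrt L$, $pq\le\beta p^2+q^2/\beta$ and $\theta\|u\|^2\le2\theta\|v\|^2+8\beta L^{-3}$. The error is then
$$O\big(\beta L^{3/2}\theta\|u\|^2+d^2L^2/\rho\big)=O(L^{-1/2}A+L^{-2}).$$

Next let $\xi=u-v=2\rho b$. On $\mathcal G$, by (3),
$$\theta|u^\top Wu-v^\top Wv|\le2L\theta\big(2\|v\|\|\xi\|+\|\xi\|^2\big)\le2L\theta\big(\beta\|v\|^2+2\|\xi\|^2/\beta\big)\le\frac{2A}L+\frac{16}{L^2}.$$
Finally, $W\succeq-I$ gives $-\rho\beta\,b^\top Wb-\iota\operatorname{tr}W\le2L^{-2}$. The multiples of $A$ in these estimates add up to at most $A/4$. □

For the cost, the errors in Lemma 4 would accumulate over all slots. Convexity removes them.

**Lemma 5.** *If $F:\mathbb R^d\to\mathbb R$ is convex and $dL$-Lipschitz, then $\mathbb E[Fk]\le F(u)-\mathbb EF+\mathrm{negl}$.*

*Proof.* By mollification we may assume that $F$ is smooth with bounded Hessian. Gaussian integration by parts gives $\mathbb E[Fz]=\mathbb E\nabla F$ and $H:=\mathbb E[FW]=\mathbb E\nabla^2F\succeq0$.

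The function $\phi(\tau)=\mathbb EF((1-\tau)z+\tau u)$ is convex, and $\phi'(0)=\langle\mathbb E[Fz],u\rangle-\operatorname{tr}H$. We have $\frac12v^\top Hv\le u^\top Hu+\|u-v\|^2\operatorname{tr}H$. With (3), this gives
$$\mathbb E[Fk]\le\phi'(0)+\theta\,u^\top Hu-\tfrac\iota2\operatorname{tr}H.\tag{6}$$
If $u=0$, the result follows from $\phi'(0)\le\phi(1)-\phi(0)$.

Otherwise let $e=u/\|u\|$, let $z_\perp$ be the component of $z$ orthogonal to $e$, and put
$$\mathcal S=\{\langle z,e\rangle^2\le L,\ \|z_\perp\|^2\le(d-1)L\}\subseteq\mathcal B.$$
The function $\partial_e^2F$ is nonnegative, and its integral along any line parallel to $e$ is at most $2dL$. Therefore
$$\mathbb E[\mathbf 1_{\mathcal S^c}\partial_e^2F]\le2dL\big(e^{-L/2}+\mathbb P(\|z_\perp\|^2>(d-1)L)\big)=\mathrm{negl}.$$
For $\tau\le8\theta$ we have $D_\tau\ge1/2$ on $\mathcal S$. A change of variables then gives
$$\begin{aligned}\phi''(\tau)&=(1-\tau)^{-2}\,\mathbb E\big[D_\tau(z)\,(u-z)^\top\nabla^2F(z)(u-z)\big]\\&\ge\tfrac12\mathbb E\big[\mathbf 1_{\mathcal S}\big(\tfrac12u^\top\nabla^2F\,u-z^\top\nabla^2F\,z\big)\big]\\&\ge\tfrac14u^\top Hu-\tfrac{dL}2\operatorname{tr}H-\mathrm{negl}.\end{aligned}$$
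By Taylor's formula and $\phi''\ge0$,
$$\phi(1)-\phi(0)-\phi'(0)\ge\tfrac12\int_0^{8\theta}\phi''(\tau)\,d\tau\ge\theta\,u^\top Hu-2\theta dL\operatorname{tr}H-\mathrm{negl}.$$
Since $2\theta dL\le\iota/2$, the result follows from (6). □

The cost is missing on alarms. The resulting bias is proportional to the alarm probability.

**Lemma 6.** *We have $\mathbb E[\mathbf 1_{\mathcal C\cap\mathcal B}fk]\le f(u)-\mathbb E\ell+C(dL)^2\rho(1+A)\pi+\mathrm{negl}$.*

*Proof.* Put $\Lambda=dL$. We have $\|u\|\le2\psi$, and $\|W\|\le\Lambda$ on $\mathcal B$. Hence $|k|\le C\sqrt\Lambda\,\psi$ on $\mathcal B$. Also
$$\psi\le\rho+\|v\|^2/\psi=\rho+A/(\iota\beta)\le\rho(1+A).$$
Thus
$$|k|\le C\sqrt\Lambda\,\rho(1+A)\quad\text{on }\mathcal B.\tag{7}$$
If $\pi>1/10$, the lemma follows at once from (7).

Suppose $\pi\le1/10$. Then $\mathcal C\supseteq B(0,1)$, since otherwise $\mathcal C$ would miss a half-space of Gaussian measure greater than $0.15$. Define
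$$F(z)=\inf_{z'\in\mathcal C}\{f(z')+\Lambda\|z-z'\|\}.$$
This function is convex and $\Lambda$-Lipschitz. It satisfies $0\le F(z)\le1+\Lambda\|z\|$ and $F(u)\le f(u)$.

Let $c=1-1/\Lambda$. If $z\in c\,\mathcal C$, then $B(z,1/\Lambda)\subseteq\mathcal C$. So $f$ has a subgradient of norm at most $\Lambda$ at $z$, and $F(z)=f(z)$.

The exceptional set $\mathcal U=\mathcal B\setminus c\,\mathcal C$ has probability at most $C\pi$. To see this, substitute $z=cz'$. Then $z'\notin\mathcal C$, and the Gaussian density changes by the factor
$$c^de^{(1-c^2)\|z'\|^2/2}\le e^{\|z'\|^2/\Lambda}\le e^{1/c^2}\le e^4.$$
On $\mathcal U$ we have $|F-\mathbf 1_{\mathcal C}f|\le2\Lambda^{3/2}$. Using (7), we get
$$\mathbb E[\mathbf 1_{\mathcal C\cap\mathcal B}fk]\le\mathbb E[Fk]+C\Lambda^2\rho(1+A)\pi+\mathrm{negl},\qquad\mathbb E\ell\le\mathbb EF+C\pi+\mathrm{negl}.$$
Now apply Lemma 5. □

**Lemma 7.** *If $y$ is safe in slot $t$, then, conditionally on the past, the change in line 5 satisfies*
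$$\mathbb E\,\Delta\Psi_y\le\eta\big(f^t(y)-\mathbb E\ell^t(\tilde x^t)\big)-\frac\kappa2\,\mathbb Eo^t+\frac{\eta^2}\kappa+\frac1T.$$

*Proof.* We take the expectation of (4), treating alarms first. By Lemma 1,
$$\mathbb E[\mathbf 1_{\mathcal G}h(D_\theta-1)]\le\mathbb E[hD_\theta]-\mathbb Eh+\mathrm{negl}\le-\theta\pi+\mathrm{negl}.$$
Moreover $\pi-\mathrm{negl}\le\mathbb E[\mathbf 1_{\mathcal G}h]\le L\pi$. Since $1/\theta$ is moderate, Lemma 4 shows that alarms contribute at most
$$\kappa\pi\Big(-1-\frac A4+\frac CL\Big)+C\rho dL(\kappa L)^2\pi+\mathrm{negl}\ \le\ -\frac{\kappa\pi}4(3+A)+\mathrm{negl}.$$
Here we used $\rho dL^3\kappa=1/L$.

By Lemma 6, the remaining outcomes contribute at most
$$\eta\big(f(u)-\mathbb E\ell\big)+C\eta(dL)^2\rho(1+A)\pi+C\rho dL\eta^2+\mathrm{negl}.$$
Since $\eta\le\kappa^2/d$, the second term is at most $\kappa\pi(1+A)/4$. The third is at most $\eta^2/\kappa$. Adding the two contributions proves the lemma. □

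### C. Proof of Theorem 1

Fix a benchmark $(x_*^t)$ of path length at most $V$. One exists, namely the constant $x_0$. Put $y^t=(1-\epsilon)x_*^t+\epsilon x_0$, which also has path length at most $V$.

Every point of $B(y^t,2r)$ has the form $(1-\epsilon)x_*^t+\epsilon x$ with $x\in B(x_0,\gamma)$. Hence the points $y^t\pm re_i$ are safe in slot $t$ and have cost at most $f^t(x_*^t)+\epsilon$. Define
$$Y^t=\ell^t(\tilde x^t)-f^t(x_*^t)-\epsilon\ \ge\ -2.$$

Let $I_j$ be the set of slots in phase $j$, and let $\eta_j=2^{-j}\eta_0$. Whether $t\in I_j$ is determined before slot $t$. Average Lemma 7 over the points $y^t\pm re_i$ and apply Lemma 3(c),(d). For $t\in I_j$, the conditional expected decrease of $\Phi_{y^t}$ over lines 5–7 is then at least the conditional expectation of
$$\eta_jY^t+\frac\kappa2o^t-\frac{\eta_j^2}\kappa-\frac2T.$$
By Lemma 3(a),(b), the decreases within a nonempty phase sum to at most $1+dL/\beta+2\Gamma V$. Therefore
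$$\mathbb E\sum_{t\in I_j}\Big(\eta_jY^t+\frac\kappa2o^t-\frac{\eta_j^2}\kappa\Big)\le Q\,\mathbb P(I_j\ne\emptyset).\tag{8}$$

Let $J$ be the number of completed phases. Phase $j$ is empty if $j>J$. If $j<J$, it has $K$ alarms, and $\kappa K/2\ge3Q$. Dividing (8) by $\eta_j$ and summing over $j$ gives
$$\mathbb E\sum_{t=1}^TY^t-\frac{\eta_0T}\kappa\le\frac Q{\eta_0}\,\mathbb E\Big[\sum_{j\le J}2^j-3\sum_{j<J}2^j\Big]=\frac Q{\eta_0}\big(2-\mathbb E\,2^J\big).\tag{9}$$

*Regret.* We have $\ell^t(x^t)\le\ell^t(\tilde x^t)$ and $2^J\ge1$. So (9) gives
$$\mathrm{Reg}_V^T\le\epsilon T+\frac Q{\eta_0}+\frac{\eta_0T}\kappa\le\epsilon T+2\sqrt{\frac{QT}\kappa}+\frac{dQ}{\kappa^2}.$$
The stated bound follows from $Q/\kappa\le K/6$ and $1/\kappa=d^5L^{17}$.

*Outages.* Since $Y^t\ge-2$ and $\eta_0\le\kappa$, inequality (9) also gives $\mathbb E\,2^J\le2+3\eta_0T/Q\le2T$. Every outage is an alarm, so $N^T\le K(J+1)$. Jensen's and Markov's inequalities give the two outage bounds.

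*Two bits.* When $\tilde x^t\in\Omega$, replace $f^t(\tilde x^t)$ in line 4 by the mark, and $h^t(\tilde x^t)$ by $L$ times the mark. The proof uses $s$ only through its conditional mean given $z$, the bound $0\le s\le\eta$ without an alarm, and the bound $0\le s\le\kappa L$ with one. All three are unchanged. □

**Remark 1 (unknown path length).** Omit line 8, and take $\epsilon=T^{-1/4}$ and $\eta_0=\kappa^2/(d\sqrt T)$. The algorithm then does not use $V$, and (8) holds for every benchmark, with $Q$ computed from that benchmark's path length. For fixed $d$ and $\gamma$, this gives $\mathrm{Reg}^T_V=\tilde O(T^{3/4}(1+V))$ for all $V$ at once. With the constant benchmark $x_0$, it gives $\mathbb EN^T=\tilde O(\sqrt T)$. Up to logarithms, this is the dynamic regret of [1], obtained from one-point feedback and with fewer outages.

## VI. Lower Bounds

Two elementary constructions show that the trade-off in Corollary 1 is optimal up to the hidden factors. The first is a block construction in the style of [16].

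**Theorem 2.** *Let $\Omega$ be the unit ball and $V\in[0,T]$. Suppose an algorithm with the feedback of Section II guarantees $\mathrm{Reg}_V^T\le R$ on every instance satisfying Assumption 1 with $\gamma=1/8$. Then:*

*(a) $R\ge\max\{\sqrt T,V^{1/3}T^{2/3}\}/128$.*

*(b) If $V\le R\le T/32$, then $\mathbb EN^T\ge\frac1{16}\lfloor VT/(16R)\rfloor$ on some such instance.*

*Proof.* (a) Take $g^t\equiv-1$. For the costs $(1\pm x_1)/2$ with independent uniform signs, Khintchine's inequality gives expected static regret at least $\sqrt{T/8}$.

Now let $V>0$, $\mu=(V/T)^{1/3}/4$ and $m=\lfloor1/(12\mu^2)\rfloor\ge1/(24\mu^2)$. Split time into blocks of $m$ slots, each with an independent uniform sign $\varsigma$. Set
$$f^t(x)=\tfrac14|x_1-\varsigma\mu|+\zeta^t,$$
where the $\zeta^t$ are independent with density $\nu(\zeta)=96(\frac14-|\zeta-\frac14|)^2$ on $[0,\frac12]$. The benchmark $\varsigma\mu e_1$ has path length at most $2\mu T/m\le V$.

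Condition on the earlier blocks and on the algorithm's randomness. At any reservation, the two signs give feedback laws that differ by a shift of at most $\mu/2$. Since $\int((\sqrt\nu)')^2=48$, their Hellinger affinity is at least $1-6\mu^2$. The two laws of the history within the block thus have affinity at least $(1-6\mu^2)^m\ge1/2$. By Le Cam's inequality, their common mass is at least $1/8$.

At any reservation, the regrets under the two signs sum to at least $\mu/2$. Each slot therefore has expected regret at least $\mu/32$.

(b) Let $\mu=8R/T\le1/4$ and $n=\lfloor V/(2\mu)\rfloor\le T/16$. We may assume $n\ge1$. Take
$$f^t(x)=(1+x_1)/2,\qquad g^t(x)=(\lambda^t-x_1)/2.$$
In each slot toss an independent coin with heads probability $n/(4T)$. Set the demand $\lambda^t=\mu$ at the first $n$ heads, and $\lambda^t=0$ otherwise. Assumption 1 holds with $x_0=\frac78e_1$, and the benchmark $\lambda^te_1$ has path length at most $V$.

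The regret against this benchmark is nonnegative in every slot. It is at least $\mu/2$ when $x_1^t>\mu$ and $\lambda^t=0$. With $S=\#\{t:x_1^t\le\mu\}$ we get $R\ge\frac\mu2(T-n-\mathbb ES)$, so $\mathbb ES\ge T/2$.

By Markov's inequality, the probability of $n$ or more heads is at most $1/4$. The coin of slot $t$ is independent of $x^t$ and of the past. Hence
$$\mathbb EN^T\ge\frac n{4T}\sum_{t=1}^T\Big(\mathbb P(x_1^t\le\mu)-\frac14\Big)\ge\frac n{16}.$$
Some realization of the demands attains at least this average. □

## VII. Conclusion

Under a Slater condition, an operator who sees only the cost of a successful slot and the overload of a failed one can have square-root static regret with polylogarithmically many outages. Against moving benchmarks with a known path-length budget, the same algorithm attains the optimal trade-off up to factors polynomial in $d$, $\log T$ and $1/\gamma$. This answers the bandit question left open in [1].

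The regret bounds hold in expectation against an oblivious adversary. The powers of $d$ and of the logarithm have not been optimized and are too large for practical tuning. Reducing them, and proving high-probability regret bounds against adaptive adversaries, remain open.
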